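\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Weak Experts, Strong Conclusions:\\ Explicit Facets of Strength Tending to Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that every expert in a network of binary experts is nearly undecided. Can their opinions still contradict each other? Can they determine the opinion of an expert who is missing? The curl condition for expert graphs detects neither possibility. Detecting the first requires facets of the linear ordering polytope whose strength is close to $2$. Goemans and Hall showed in 1996 that such facets exist, and left open the problem of finding them. We construct them. Our ``ballot inequalities'' have $0/1$ coefficients and a closed-form right-hand side, and they define facets of both the linear ordering polytope and the acyclic subgraph polytope. They live on bipartite networks in which one side has degree $m$, and their strength is $2-(1+o(1))\sqrt{2\pi/m}$. This is optimal for such networks, including the constant. We then use the construction to show that binary experts with opinions within $\delta$ of $1/2$ can determine any prescribed consistent system of missing experts, binary or not. For a fixed system, a network density of order $\delta^{-2}$ is necessary and sufficient.
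\end{abstract}

\section{Introduction}
Specialists with overlapping knowledge constrain one another. Mazaheri, Jain and Bruck \cite{MJB} formalized this with \emph{expert graphs}, in which each edge carries one expert's opinion on a pair of classes. They asked which sets of opinions are consistent, and what a consistent set implies about experts we cannot consult. Their tool for both questions is the \emph{curl condition}: the opinions around any cycle must sum to more than $1$. This tool needs confident experts, since it holds automatically when all opinions lie strictly between $1/3$ and $2/3$. This paper studies what happens inside that range.

We begin with a medical example. A hospital recognizes $11$ common diagnoses and $\binom{11}{5}=462$ rare ones, and has a specialist for each pair of one common and one rare diagnosis. For a certain patient, each rare diagnosis is judged less likely than five of the common ones and more likely than the other six, and every set of five occurs once. Every specialist is only $66\%$ confident, so no cycle reveals a problem. Nevertheless, no uncertainty about the patient can explain these opinions. We will see that the average confidence in this network can never exceed $3334/5082\approx .656$.

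\begin{table}[h]
\caption{The ballot inequalities with $m=2k+1$. The example is $k=5$.}
\label{tab:ballot}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$k$ & Classes & Bound on average opinion & Strength\\ \hline
$1$ & $6$ & $7/9$ & $1.286$\\
$2$ & $15$ & $36/50$ & $1.389$\\
$3$ & $42$ & $169/245$ & $1.450$\\
$5$ & $473$ & $3334/5082$ & $1.524$\\
$\to\infty$ & & $\to 1/2$ & $\to 2$\\ \hline
\end{tabular}
\end{table}

The example belongs to the family in Table~\ref{tab:ballot}, whose bounds decrease to $1/2$. The reciprocal of such a bound is called its \emph{strength}. Our main theorem is that every inequality in this family is a facet of the set of consistent opinions, so none follows from other valid inequalities. We then show that opinions which make an inequality of this kind tight carry a great deal of information. Experts who are at most $51\%$ confident can force a missing expert to be $99\%$ confident.

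\subsection{Related work}
Expert graphs form the interior of the linear ordering polytope \cite{MJB}, whose facets have long been studied in choice theory \cite{Fishburn} and in optimization \cite{GJR}. The \emph{fence} inequalities \cite{GJR,CF} have been generalized in several directions \cite{LL,Koppen,DFJ,Fiorini}, and further families are listed in \cite{DR}. Fences are the case $k=1$ of our inequalities.

The closest work is that of Goemans and Hall \cite{GH}. They introduced strength for this problem and showed by the probabilistic method that its supremum over facets is $2$. They also found that the inequalities known at the time had strength at most slightly above $3/2$, and they obtained new facets from small Paley tournaments. Large random or quasirandom tournaments give valid inequalities of strength near $2$ \cite{EM,Vega}, but these arguments provide neither the exact right-hand side nor a facet. To our knowledge, no explicit family of facets with strength tending to $2$ was known.

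Alon \cite{Alon} showed that the largest margin with which all tournaments on $n$ classes can be realized by voters has order $n^{-1/2}$. Berger and Shor \cite{BS} proved the corresponding bound on acyclic subgraphs in terms of degrees. Our Lemma~\ref{lem:degenerate} is a variant of these results, while Theorem~\ref{thm:threshold} finds the sharp constant for bipartite networks. Finally, \cite{MJB} constructs accurate binary synthetic experts from cycles that nearly violate the curl condition. Our construction has no such cycles, and it also synthesizes the nonbinary experts proposed there as future work.

\subsection{Paper outline}
\begin{itemize}
\item Section~\ref{sec:framework} recalls expert graphs and defines \emph{weak experts} and \emph{strength}.
\item Section~\ref{sec:ballot} introduces the \emph{ballot inequalities} and proves that they define facets.
\item Section~\ref{sec:threshold} shows that they locate the threshold at which weak experts can become inconsistent.
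\item Section~\ref{sec:synthesis} synthesizes arbitrary experts from weak ones.
\item Section~\ref{sec:conclusion} states what remains open.
\end{itemize}

\section{The expert graph framework}\label{sec:framework}
\subsection{Notation}
\begin{itemize}
\item $\Y$ is a set of $n$ classes. A \emph{network} is a simple graph on $\Y$.
\item A \emph{ranking} is a linear order, listed from top to bottom. A \emph{prefix} is the set of its top $j$ elements, for some $j\ge0$.
\item $\one_S$ is the indicator vector of $S$, and $e_x=\one_{\{x\}}$. For a vector $a$ we write $a(S)=\sum_{i\in S}a_i$.
\item For a distribution $\mu$ on rankings, $\mu(x\mid S)$ is the probability that $x$ is the top element of $S$. We write $\mu(x,y)=\mu(x\mid\{x,y\})$.
\item The \emph{linear ordering polytope} $\HH\subset\R^{\binom n2}$ is the set of all vectors $(\mu(x,y))$, with one coordinate per pair. It is full-dimensional and symmetric about the point with all coordinates $1/2$.
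\item The \emph{acyclic subgraph polytope} is the convex hull in $\R^{n(n-1)}$ of the indicator vectors of acyclic sets of arcs on $\Y$. It is also full-dimensional.
\end{itemize}

\subsection{Expert graphs}
\begin{defn}
A \textbf{model} consists of a distribution $d(\cdot)$ on finitely many states $u$ and a positive probability vector $(p_u^{(x)})_{x\in\Y}$ for each state. The expert on $S\subseteq\Y$ has \textbf{opinions}
\[
f(x\mid S)=\sum_u d(u)\frac{p_u^{(x)}}{\sum_{y\in S}p_u^{(y)}},\qquad x\in S.
\]
An \textbf{expert graph} is a network whose edges are labeled with the opinions $f(x,y)=f(x\mid\{x,y\})$ of some model. We say that this model \textbf{generates} it.
\end{defn}

The following lemma lets us work with rankings. Part (i) is classical, and part (ii) is the equivalence theorem of \cite{MJB}.

\begin{lem}\label{lem:equiv}
(i) For every model there is a distribution $\mu$ on rankings with $\mu(x\mid S)=f(x\mid S)$ for all $x\in S\subseteq\Y$.

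(ii) A labeled network is an expert graph if and only if its labels are the restriction of an interior point of $\HH$.
\end{lem}
\begin{IEEEproof}
Draw $u$, give each class $x$ an independent exponential clock of rate $p_u^{(x)}$, and rank the classes in order of ringing. This proves (i). Every ranking has positive probability, so the resulting point of $\HH$ is interior. Conversely, the points arising from models form a convex set. Rapidly decreasing probabilities approximate any ranking, so this set has closure $\HH$ and therefore contains the interior of $\HH$.
\end{IEEEproof}

\subsection{Weak experts and strength}
\begin{defn}
An opinion is \textbf{$\delta$-weak} if it lies in $[\frac12-\delta,\frac12+\delta]$.
\end{defn}

Because $f(x,y)=1-f(y,x)$, every nonconstant valid inequality for $\HH$ can be written as
\begin{equation}\label{eq:general}
\sum_{(x,y)\in D}w_{xy}f(x,y)\le\beta,
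\end{equation}
where all $w_{xy}>0$ and $D$ has at most one arc on each pair.

\begin{defn}[\cite{GH}]
The \textbf{strength} of \eqref{eq:general} is $w(D)/\beta$.
\end{defn}

\begin{obs}\label{obs:strength}
Every valid inequality has strength less than $2$. For $\delta\le\frac12$, it is violated by some assignment of $\delta$-weak opinions if and only if its strength exceeds $1/(\frac12+\delta)$.
\end{obs}

\section{The ballot inequalities}\label{sec:ballot}
A strong facet requires a digraph in which no ranking agrees with much more than half of the arcs, and whose best rankings are known exactly. We obtain one by arranging that all rankings of a small set of classes are equally good.

\subsection{Hubs and satellites}
Fix a set $H$ of $m$ classes, called \emph{hubs}, and a finite list $\A$ of vectors in $\R^H$. For each entry $a$ of the list, add a class $v_a$, called a \emph{satellite}, and join it to every hub.

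\begin{defn}
For a ranking $\pi$ of $H$, the \textbf{peak} of $a$ is
\[
\varphi_a(\pi)=\max\{a(P): P\text{ is a prefix of }\pi\}.
\]
A prefix attaining the maximum is \textbf{optimal}. In a ranking of all classes, $v_a$ is \textbf{optimally placed} if the hubs above it form an optimal prefix.
\end{defn}

Thus $\varphi_a(\pi)$ is the maximum of the walk that starts at $0$ and takes the steps $a_i$ in the order $\pi$. Every $\pi$ extends to a ranking in which all satellites are optimally placed.

\begin{obs}\label{obs:score}
For every distribution $\mu$ on rankings,
\[
\sum_{i\in H}a_i\,\mu(i,v_a)\le\E_\mu[\varphi_a],
\]
with equality if and only if $v_a$ is optimally placed with probability $1$.
\end{obs}

\begin{obs}\label{obs:symmetric}
If permuting the coordinates only reorders the list $\A$, then $\sum_{a\in\A}\varphi_a(\pi)$ does not depend on $\pi$.
\end{obs}

\subsection{The inequalities}
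Let $\A$ consist of the vectors $\one_A-\one_{H\setminus A}$, where $A$ ranges over the $k$-subsets of $H$. Write $v_A$ and $\varphi_A$ for the corresponding satellite and peak. Let $D_{m,k}$ be the digraph with arcs $i\to v_A$ for $i\in A$ and $v_A\to i$ for $i\in H\setminus A$.

\begin{thm}\label{thm:facet}
Let $1\le k<m/2$ and $n\ge m+\binom mk$. The \textbf{ballot inequality}
\begin{equation}\label{eq:ballot}
\sum_{(x,y)\in D_{m,k}}f(x,y)\le(m-k)\binom mk+\sum_{j=0}^{k-1}\binom mj
\end{equation}
defines a facet of the linear ordering polytope and of the acyclic subgraph polytope on $n$ classes.
\end{thm}

\begin{cor}\label{cor:strength}
For $m=2k+1$, the facet \eqref{eq:ballot} has strength
\[
\frac{m\binom mk}{k\binom mk+4^k}=2-(1+o(1))\sqrt{\frac{2\pi}{m}}.
\]
\end{cor}
\begin{IEEEproof}
There are $m\binom mk$ arcs, and $\sum_{j\le k}\binom mj=4^k$. Stirling's formula gives $4^k/\binom mk\sim\sqrt{\pi m/8}$.
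\end{IEEEproof}

We first prove validity and identify the tight rankings.

\begin{lem}\label{lem:valid}
Every ranking satisfies \eqref{eq:ballot}. Equality holds if and only if every satellite is optimally placed.
\end{lem}
\begin{IEEEproof}
The arcs at $v_A$ contribute
\[
(m-k)+\sum_{i\in A}f(i,v_A)-\sum_{i\notin A}f(i,v_A).
\]
By Observation~\ref{obs:score} this is at most $m-k+\varphi_A(\pi)$, with equality exactly when $v_A$ is optimally placed. For any fixed $\pi$, the sets $A$ give all walks with $k$ up-steps and $m-k$ down-steps. By the reflection principle, $\binom m{k-h}$ of these reach height $h\ge1$. Hence $\sum_A\varphi_A(\pi)=\sum_{h=1}^k\binom m{k-h}$.
\end{IEEEproof}

\subsection{Proof of the facet property}
For a ranking $\tau$ of a finite set and a subset $R$, consider the walk that steps up on $R$ and down elsewhere. Let $\chi_\tau(R)=1$ if this walk never goes above $0$, and $\chi_\tau(R)=0$ otherwise. This is the event in the classical ballot problem.

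\begin{lem}\label{lem:span}
Let $0\le k\le m/2$, and let $z_R$ be real numbers indexed by the $k$-subsets of an $m$-set. If $\sum_R z_R\chi_\tau(R)=0$ for every ranking $\tau$, then $z=0$.
\end{lem}
\begin{IEEEproof}
We induct on $k$. The case $k=0$ holds because $\chi_\tau(\emptyset)=1$. Let $k\ge1$, fix elements $i\ne j$, and let $\tau$ rank the other $m-2$ elements. Subtract the equation for $(i,j,\tau)$ from the equation for $(j,i,\tau)$. Sets containing both or neither of $i,j$ cancel, and a walk that begins with an up-step contributes nothing. What remains is
\[
\sum_{R'}\bigl(z_{R'\cup\{i\}}-z_{R'\cup\{j\}}\bigr)\chi_\tau(R')=0,
\]
where $R'$ ranges over the $(k-1)$-subsets avoiding $i$ and $j$. By induction, each difference vanishes. Any two $k$-subsets are connected by single exchanges, so $z$ is constant. In any ranking the set of the bottom $k$ elements has $\chi=1$, so the constant is $0$.
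\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:facet}]
Let $g$ be a linear function on $\R^{\binom n2}$ that is constant on the tight rankings. We must show that $g$ is a multiple of the left side of \eqref{eq:ballot}, up to an additive constant. Let $g_{x,y}=-g_{y,x}$ be the change in $g$ when $x$ moves from directly below $y$ to directly above it. A class that is neither a hub nor a satellite can be moved freely in a tight ranking, so all its coefficients vanish.

\emph{Step 1: two satellites.} Let $A\ne B$. Rank first the hubs outside $A\cup B$, then alternate between $A\setminus B$ and $B\setminus A$, and finish with $A\cap B$. The first group has $m-2k+|A\cap B|\ge1+|A\cap B|$ elements. So neither the walk of $A$ nor that of $B$ goes above $0$, and the empty prefix is optimal for both. There is thus a tight ranking that begins with $v_A,v_B$ and stays tight when they are swapped. Hence $g_{v_A,v_B}=0$.

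\emph{Step 2: a hub and a satellite.} Let $i\in A$ and $j\in H\setminus A$. Rank the hubs as $j$, $i$, the rest of $H\setminus A$, and the rest of $A$. Both $\emptyset$ and $\{j,i\}$ are optimal prefixes for $A$. Moving $v_A$ between these two positions preserves tightness, and by Step 1 it changes $g$ by $g_{i,v_A}+g_{j,v_A}$. This sum is therefore $0$ for all such $i,j$. So there is a number $\lambda_A$ with $g_{i,v_A}=\lambda_A$ for $i\in A$ and $g_{j,v_A}=-\lambda_A$ for $j\notin A$.

On a tight ranking with hub order $\pi$, the function $g$ now equals a constant plus $\sum_A\lambda_A\varphi_A(\pi)$ plus the terms on pairs of hubs. By Lemma~\ref{lem:valid}, every $\pi$ occurs.

\emph{Step 3: two hubs.} Let $\tau$ rank $H\setminus\{i,j\}$, and compare the hub orders $(\tau,i,j)$ and $(\tau,j,i)$. For each $A$, the two walks differ only after $m-1$ steps, where their heights are at most $2k-m+1\le0$. No peak changes, so $g_{i,j}=0$.

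\emph{Step 4: the multipliers.} We now know that $\sum_A\lambda_A\varphi_A(\pi)$ is constant. Compare the hub orders $(i,j,\tau)$ and $(j,i,\tau)$. The peak of $A$ can change only if $A$ contains exactly one of $i,j$. If $A=R\cup\{i\}$ with $i,j\notin R$, the two walks begin $0,1,0$ and $0,-1,0$, and then agree. So the first peak exceeds the second by $\chi_\tau(R)$. For $A=R\cup\{j\}$ the sign is reversed. Thus
\[
\sum_R\bigl(\lambda_{R\cup\{i\}}-\lambda_{R\cup\{j\}}\bigr)\chi_\tau(R)=0\quad\text{for all }\tau.
\]
Lemma~\ref{lem:span}, with parameters $m-2$ and $k-1$, gives $\lambda_{R\cup\{i\}}=\lambda_{R\cup\{j\}}$. Hence all $\lambda_A$ are equal, and \eqref{eq:ballot} defines a facet of $\HH$.

\emph{Step 5: acyclic subgraphs.} Every acyclic set of arcs is contained in the arc set of a ranking, so \eqref{eq:ballot} is valid. Let $g'$ be a linear function that is constant on the tight acyclic sets, and let $(x,y)\notin D_{m,k}$. The facet of $\HH$ just found does not lie in the hyperplane $f(x,y)=0$, so some tight ranking contains the arc $(x,y)$. Deleting this arc preserves tightness, so its coefficient in $g'$ is $0$. Thus $g'$ is supported on $D_{m,k}$, and by Steps 1--4 its coefficients there are equal.
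\end{IEEEproof}

\section{The threshold for inconsistency}\label{sec:threshold}
\subsection{Bipartite networks}
We now show that, asymptotically, no network of the same kind supports a stronger inequality.

\begin{defn}
A bipartite network is \textbf{$m$-bounded} if every class on one side has at most $m$ neighbors. Let $\delta^*(m)$ be the supremum of all $\delta$ such that every assignment of $\delta$-weak opinions to every $m$-bounded network is an expert graph.
\end{defn}

\begin{thm}\label{thm:threshold}
As $m\to\infty$,
\[
\delta^*(m)=(1+o(1))\sqrt{\frac{\pi}{8m}}.
\]
Consequently, every valid inequality supported on an $m$-bounded network has strength at most $2-(1-o(1))\sqrt{2\pi/m}$.
\end{thm}

The proof uses the following estimate, which we prove in Appendix~\ref{apx:peak}.

\begin{lem}\label{lem:peak}
For a uniformly random ranking of $m$ hubs, and uniformly over $w\in\R^m$,
\[
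\E[\varphi_w]-\frac12\sum_iw_i\ge(1-o(1))\sqrt{\frac{\pi}{8m}}\,\|w\|_1 .
\]
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}]
The upper bound on $\delta^*(m)$ follows from Corollary~\ref{cor:strength} and Observation~\ref{obs:strength}.

For the lower bound, call the classes on the bounded side satellites and the others hubs. By adding classes and edges, we may assume that each satellite has exactly $m$ neighbors. Rank the hubs uniformly at random. For a satellite $v$, consider all randomized rules that insert $v$ after seeing the order of its neighbors. The resulting vectors $(\mu(i,v))_i$ form a compact convex subset of $\R^m$, on which the maximum of $\langle w,\cdot\rangle$ is $\E[\varphi_w]$. The maximum of the same function on the cube $[\frac12-\delta,\frac12+\delta]^m$ is $\frac12\sum_iw_i+\delta\|w\|_1$. By Lemma~\ref{lem:peak}, the convex set contains this cube for some $\delta=(1-o(1))\sqrt{\pi/(8m)}$.

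Inserting each satellite by its own rule realizes any $\delta$-weak assignment by a point of $\HH$. For any smaller $\delta$, mixing with the center of $\HH$ makes that point interior, and Lemma~\ref{lem:equiv} applies. The bound on strength follows from Observation~\ref{obs:strength}.
\end{IEEEproof}

\subsection{General networks}
A network is \emph{$m$-degenerate} if its classes can be listed so that each has at most $m$ earlier neighbors. This includes the $m$-bounded networks. The order $m^{-1/2}$ remains correct in this generality, and it also limits synthesis.

\begin{lem}\label{lem:degenerate}
Let $\delta>0$ and $\lambda=23\,\delta\sqrt m<1$. Every assignment of $\delta$-weak opinions to an $m$-degenerate network is an expert graph. For each missing edge $\{s,t\}$, the values of $f(s,t)$ over the models that generate it include an interval of length $1-\lambda$.
\end{lem}
\begin{IEEEproof}
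For disjoint sets $X,Y$ of classes, rank $X$ directly above $Y$, and put this block at the top or at the bottom with equal probability. Order $X$, $Y$ and the remaining classes uniformly within themselves. The resulting distribution $\mu_{X,Y}$ has opinion $1$ on $X\times Y$ and $1/2$ on every pair not joining $X$ to $Y$.

Let $w_{xy}=-w_{yx}$ be weights on the edges, and let $\|w\|_1$ count each edge once. Put each class in $Y$ independently with probability $1/2$. Given $x\notin Y$, symmetry and Khintchine's inequality $\E|\sum_y\pm w_{xy}|\ge(\frac12\sum_yw_{xy}^2)^{1/2}$ \cite{Szarek} give
\[
\E\Bigl|\sum_{y\in Y}w_{xy}\Bigr|\ge\frac{1}{2\sqrt{2m}}\sum_{y\text{ earlier than }x}|w_{xy}|.
\]
So some $Y$ has $\sum_{x\notin Y}|\sum_{y\in Y}w_{xy}|\ge\|w\|_1/(4\sqrt{2m})$. Split the classes $x\notin Y$ by the sign of the inner sum, and let $X$ be the part that contributes more. Then one of $\mu_{X,Y}$ and $\mu_{Y,X}$ satisfies
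\[
\sum_{\text{edges}}w_{xy}\bigl(\mu(x,y)-\tfrac12\bigr)\ge\frac{\|w\|_1}{16\sqrt{2m}}.
\]
Hence the projection of $\HH$ to the edges contains the cube of radius $1/(16\sqrt{2m})$ about its center.

Since $16\sqrt2<23$, the opinions $\frac12+(f-\frac12)/\lambda$ extend to an interior point of $\HH$. Give this point weight $\lambda$, and give weight $1-\lambda$ to an arbitrary mixture of $\mu_{\{s\},\{t\}}$ and $\mu_{\{t\},\{s\}}$. The result is an interior point that agrees with $f$ on the edges, and its $(s,t)$ coordinate sweeps an interval of length $1-\lambda$.
\end{IEEEproof}

\section{Synthetic experts from weak experts}\label{sec:synthesis}
Lemma~\ref{lem:degenerate} shows that $\delta$-weak experts cannot pin down even one missing opinion unless the network has degeneracy $\Omega(\delta^{-2})$. At that order, they can pin down any fixed system of experts.

\begin{thm}\label{thm:synthesis}
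Let $T$ be a set of $r\ge2$ classes, let $\nu$ be any distribution on rankings of $T$, and let $\delta,\zeta\in(0,\frac12)$. There is an expert graph with the following properties.
\begin{enumerate}
\item Every edge joins a hub to a satellite. There are $m=O(r^2/\delta^2)$ hubs, which include $T$, and at most $m^{O(r)}/\zeta^2$ satellites.
\item Every opinion is $\delta$-weak.
\item Every model that generates it satisfies
\[
|f(x\mid S)-\nu(x\mid S)|<\zeta\quad\text{for all }x\in S\subseteq T.
\]
\end{enumerate}
\end{thm}

No expert in this graph compares two classes of $T$. Every path between two such classes has weight at least $1-2\delta$, so the shortest-path bounds of \cite{MJB} allow every value in $(2\delta,1-2\delta)$. The theorem confines the true value to within $\zeta$ of a point of our choice, with no assumption on the number of states.

The proof has three parts. We express the missing opinions through peaks, check that the satellites measuring these peaks are weak, and show that their opinions determine the expected peaks.

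\subsection{Reading opinions from peaks}
Let $H\supset T$ have $m=2k+r$ hubs. Let $C$ be the set of vectors that vanish on $T$ and have $k$ entries $+1$ and $k$ entries $-1$ on $H\setminus T$. For $x\in S\subseteq T$ with $|S|\ge2$ and $s\in\{-1,0,1\}$, define
\[
b^s_{x,S}=s\,e_x-2\cdot\one_{S\setminus\{x\}}.
\]
Let $B$ be the set of these vectors, so $|B|\le3r2^r$. With $\eta=1/(4r)$, put
\begin{align*}
F_b(\pi)&=\frac1{|C|}\sum_{c\in C}\varphi_{c+\eta b}(\pi),\\
K_{x,S}&=\frac{k+1}{\eta}\Bigl(F_{b^{1}_{x,S}}+F_{b^{-1}_{x,S}}-2F_{b^{0}_{x,S}}\Bigr).
\end{align*}

\begin{lem}\label{lem:read}
For every ranking $\pi$ of $H$,
\[
K_{x,S}(\pi)\ge\begin{cases}1&\text{if $x$ is the top element of $S$,}\\0&\text{otherwise.}\end{cases}
\]
Equality holds if the elements of $T$ are consecutive in $\pi$.
\end{lem}
\begin{IEEEproof}
Fix $c\in C$, and let $M$ be its set of optimal prefixes. Since $c$ is integral and $\eta\|b\|_1<1/2$,
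\[
\varphi_{c+\eta b}(\pi)=\varphi_c(\pi)+\eta\max_{P\in M}b(P).
\]
Let $\psi_s=\max_{P\in M}b^s_{x,S}(P)$ and $\kappa_c=\psi_1+\psi_{-1}-2\psi_0$. Then $K_{x,S}(\pi)$ is $k+1$ times the average of $\kappa_c$. By convexity, $\kappa_c\ge0$.

Let $P_x$ be the set of hubs above $x$. We have $P_x\in M$ exactly when the walk of $c$, restarted cyclically at $x$, never goes above its starting height. Such walks are counted by the Catalan number $\binom{2k}{k}/(k+1)$. So $P_x\in M$ for a fraction $1/(k+1)$ of all $c$, wherever $x$ is placed. If $P_x\in M$, then also $P_x\cup\{x\}\in M$. If in addition $x$ is the top of $S$, then $\psi_1=1$ and $\psi_0=\psi_{-1}=0$, so $\kappa_c=1$. This proves the inequality.

Now let $T$ be consecutive. We show that $\kappa_c=0$ in the remaining cases. Suppose $P_x\in M$ and $x$ is not the top of $S$. Then $b^s_{x,S}(P)\le0$ for every prefix $P$, and the prefix just above $T$ lies in $M$, so all $\psi_s=0$. Suppose instead $P_x\notin M$. Then every prefix in $M$ contains all of $T$ or none of it. If one contains none, then all $\psi_s=0$, because $b^s_{x,S}(T)<0$. Otherwise $\psi_s=b^s_{x,S}(T)$, which is affine in $s$.
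\end{IEEEproof}

\subsection{The experts are weak}
Let $\A$ be any list of vectors obtained by permuting the coordinates of vectors $c+\eta b$, with $c\in C$ and $b\in B$. Define a distribution $\mu$ on rankings as follows.
\begin{enumerate}
\item Rank $H\setminus T$ uniformly, and independently rank $T$ according to $\nu$.
\item Insert $T$ as a consecutive block in a uniformly random one of the $2k+1$ gaps.
\item Place every satellite optimally.
\end{enumerate}
We need a fact about random walks, which we prove in Appendix~\ref{apx:walk}.

\begin{lem}\label{lem:walk}
Let $W_0=0,\dots,W_{2q}=0$ be a uniformly random walk with $q\ge1$ up-steps and $q$ down-steps. Let $j$ be independent and uniform on $\{0,\dots,2q\}$. Then
\[
\Delta=\max_{l\le j}W_l-\max_{l\ge j}W_l
\]
is symmetric about $0$ and takes each value with probability at most $1/\sqrt q$.
\end{lem}

\begin{lem}\label{lem:weak}
If $q=k-r-1\ge1$, then for every hub $i$ and every $a\in\A$,
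\[
\bigl|\mu(i,v_a)-\tfrac12\bigr|\le\frac{4r+5}{2\sqrt q}.
\]
\end{lem}
\begin{IEEEproof}
The vector $a$ has $k$ entries $+1$ and $k$ entries $-1$, and its other entries have total absolute value below $1/2$. Choose $Z\subseteq H\setminus(T\cup\{i\})$ consisting of $q$ hubs with entry $+1$ and $q$ hubs with entry $-1$. The entries outside $Z$ have total absolute value below $t=2r+\frac52$.

The order that $\mu$ induces on $Z\cup\{i\}$ is uniform. So the walk of $a$ on $Z$, together with the number $j$ of elements of $Z$ above $i$, is distributed as in Lemma~\ref{lem:walk}. The hubs outside $Z$ change the difference between any two prefix sums by less than $t$. Hence $\Delta\le t$ if some optimal prefix contains $i$, and $\Delta\ge-t$ if some optimal prefix omits $i$. This gives
\[
\Pr(\Delta<-t)\le\mu(i,v_a)\le\Pr(\Delta\le t).
\]
By symmetry, the two sides equal $\frac12\mp\frac12\Pr(|\Delta|\le t)$. There are $4r+5$ integers in $[-t,t]$.
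\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:synthesis}}
\begin{IEEEproof}
Take $k=r+1+\lceil(4r+5)^2/(4\delta^2)\rceil$. Let $J\le m^r$ be the number of injections $\iota:T\to H$, and put
\[
\varepsilon=\frac{\zeta}{128\,r^2(k+1)J|B|}.
\]

\emph{The network.} Let $C'$ be a list of $N$ independent uniform samples from $C$, and define $F'_b$ like $F_b$ with $C'$ in place of $C$. Peaks lie in $[0,m]$. By Hoeffding's inequality and a union bound over the $m!\,|B|$ pairs $(\pi,b)$, some list with $N=O(m^3\log m/\varepsilon^2)$ satisfies
\begin{equation}\label{eq:sample}
|F'_b(\pi)-F_b(\pi)|\le\varepsilon\quad\text{for all }\pi\text{ and }b.
\end{equation}
Fix such a list. Extend each injection $\iota$ to a permutation $\sigma_\iota$ of $H$, using the identity for the inclusion map. Let $\A$ list the vectors $\sigma_\iota(c+\eta b)$ over all $\iota$, $c\in C'$ and $b\in B$. It has $NJ|B|\le m^{O(r)}/\zeta^2$ entries. By Lemma~\ref{lem:weak}, the opinions of $\mu$ on this network are $\delta$-weak.

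\emph{The expected peaks are determined.} If $C'$ were all of $C$, Observation~\ref{obs:symmetric} would apply to $\A$. So by \eqref{eq:sample}, the values of $\sum_{a\in\A}\varphi_a(\pi)$ lie in an interval of length $2\varepsilon NJ|B|$.

Let $\mu'$ be any distribution on rankings that agrees with $\mu$ on the edges. Observation~\ref{obs:score} holds with equality for $\mu$, so
\[
\E_{\mu'}[\varphi_a]-\E_\mu[\varphi_a]\ge0\quad\text{for all }a\in\A.
\]
These nonnegative differences sum to at most $2\varepsilon NJ|B|$. Keeping only the terms of the inclusion map and one vector $b$ gives $0\le\E_{\mu'}[F'_b]-\E_\mu[F'_b]\le2\varepsilon J|B|$. With \eqref{eq:sample}, we obtain
\begin{equation}\label{eq:determined}
\bigl|\E_{\mu'}[F_b]-\E_\mu[F_b]\bigr|\le4\varepsilon J|B|.
\end{equation}

\emph{The missing opinions are determined.} Let $x\in S\subseteq T$ with $|S|\ge2$. Under $\mu$, the set $T$ is consecutive among the hubs. So Lemma~\ref{lem:read} and \eqref{eq:determined} give
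\begin{align*}
\mu'(x\mid S)&\le\E_{\mu'}[K_{x,S}]\\
&\le\E_\mu[K_{x,S}]+64\,r(k+1)\varepsilon J|B|\\
&=\nu(x\mid S)+\frac{\zeta}{2r}.
\end{align*}
Both $\mu'(\cdot\mid S)$ and $\nu(\cdot\mid S)$ sum to $1$, so
\begin{equation}\label{eq:close}
|\mu'(x\mid S)-\nu(x\mid S)|\le\zeta/2.
\end{equation}

\emph{Passing to an expert graph.} For $\theta\in(0,1)$, label the edges with $(1-\theta)\mu(i,v_a)+\theta/2$. These opinions are $\delta$-weak, and they form an expert graph by Lemma~\ref{lem:equiv}(ii). Suppose that property 3 failed along a sequence $\theta\to0$. Lemma~\ref{lem:equiv}(i) turns the offending models into distributions on the rankings of a fixed finite set. A limit point of these distributions would agree with $\mu$ on the edges and violate \eqref{eq:close}. Hence property 3 holds for all sufficiently small $\theta$.
\end{IEEEproof}

Taking $C'=C$ makes \eqref{eq:sample} hold with $\varepsilon=0$, so for distributions on rankings the synthesis is exact. With $r=2$ this gives a voting paradox. There is a set of pairwise elections, all arbitrarily close to ties, whose results force every voter to agree on one further pair.

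\section{Conclusion}\label{sec:conclusion}
We have given explicit facets of the linear ordering and acyclic subgraph polytopes whose strength tends to $2$. They locate the threshold at which weak experts on a bipartite network can become inconsistent. At the same order of confidence, weak binary experts can determine any fixed consistent system of missing experts.

Two questions remain. Our facets are asymptotically optimal for their degree, but they use exponentially many satellites. In terms of the number of classes their strength is $2-\Theta(1/\sqrt{\log n})$, whereas random tournaments show that facets of strength $2-O(1/\sqrt n)$ exist \cite{Vega,GH}. We do not know an explicit family with that rate. We also do not know whether synthesis becomes possible at the constant of Theorem~\ref{thm:threshold}, or only at a larger one.

\appendices
\section{Proof of Lemma~\ref{lem:peak}}\label{apx:peak}
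Let $S_j$ be the sum of the first $j$ entries of $w$ in a uniformly random order. Kac's identity \cite{Kac} states that $\E\max(0,S_1,\dots,S_m)=\sum_{j=1}^m\E[\max(S_j,0)]/j$. Since $\E[S_j]=\frac jm\sum_iw_i$, we get
\[
\Phi(w):=\E[\varphi_w]-\frac12\sum_iw_i=\sum_{j=1}^m\frac{\E|S_j|}{2j}.
\]

Suppose the lemma fails. Then there are vectors with $m\to\infty$, $\|w\|_1=1$ and $\limsup\sqrt m\,\Phi(w)<\sqrt{\pi/8}$. The function $\Phi$ is convex and invariant under permutations. So averaging the nonnegative entries, and separately the negative entries, preserves $\|w\|_1$ and does not increase $\Phi$. We may thus assume that $w$ has $m_+$ entries equal to $\alpha\ge0$ and $m_-=m-m_+$ entries equal to $-\beta\le0$.

Since $\varphi_w\ge\max(0,\sum_iw_i)$, we have $\Phi(w)\ge\frac12|\sum_iw_i|$. Hence $\sum_iw_i\to0$, so both $m_+\alpha$ and $m_-\beta$ tend to $1/2$, and
\[
\alpha+\beta\sim\frac{m}{2m_+m_-}.
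\]
We can write $S_j=(\alpha+\beta)X_j-\beta j$, where $X_j$ is hypergeometric. Passing to a subsequence, $\min(m_+,m_-)$ either is constant or tends to infinity. Fix $t\in(0,1)$ and let $j=\lceil tm\rceil$. We claim that in both cases
\begin{equation}\label{eq:clt}
\liminf\sqrt m\;\E|S_j|\ge\sqrt{2t(1-t)/\pi}.
\end{equation}

In the first case, $\alpha+\beta$ is bounded away from $0$, and $X_j$ or $j-X_j$ approaches a nondegenerate binomial distribution. So the left side of \eqref{eq:clt} is infinite.

In the second case, $X_j$ has variance $\sigma^2\sim t(1-t)m_+m_-/m\to\infty$, and is therefore asymptotically normal. The quantity $\E|X_j-z|$ is minimized at a median, and the standardized medians tend to $0$. So $\E|X_j-z|\ge(1-o(1))\sigma\sqrt{2/\pi}$ uniformly in $z$. This gives
\[
\sqrt m\;\E|S_j|\ge(1-o(1))\frac{m}{2\sqrt{m_+m_-}}\sqrt{\frac{2t(1-t)}{\pi}},
\]
and \eqref{eq:clt} follows from $2\sqrt{m_+m_-}\le m$.

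Finally, write the sum defining $\Phi$ as an integral over $t$ and apply Fatou's lemma:
\[
\liminf\sqrt m\,\Phi(w)\ge\int_0^1\frac{1}{2t}\sqrt{\frac{2t(1-t)}{\pi}}\,dt=\sqrt{\frac\pi8}.
\]
This is a contradiction. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:walk}}\label{apx:walk}
We use the standard decomposition of a walk at first passages and last exits. Condition on the maximum being $h$. Remove the $h$ up-steps that first reach the heights $1,\dots,h$, and the $h$ down-steps that leave the heights $h,\dots,1$ for the last time. This leaves $2h+1$ pieces, possibly of length zero, which we number $0,\dots,2h$. Each piece returns to its starting height and never exceeds it. Conversely, any $2h+1$ such pieces of total length $2q-2h$ come from exactly one walk. So the pieces are exchangeable.

The pieces partition the times $0,\dots,2q$, and hence $j$ is equally likely to lie in each of them. If $j$ lies in piece $l$, then $\Delta=l-h$. Given $h$, the variable $\Delta$ is therefore uniform on $\{-h,\dots,h\}$. This proves symmetry.

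By the reflection principle, the number of walks with maximum $h$ is
\[
\binom{2q}{q-h}-\binom{2q}{q-h-1}=\frac{2h+1}{2q+1}\binom{2q+1}{q-h}.
\]
So each value of $\Delta$ has probability at most
\[
\E\Bigl[\frac1{2h+1}\Bigr]=\frac{4^q}{(2q+1)\binom{2q}{q}}\le\frac1{\sqrt q},
\]
where we used $\binom{2q}{q}\ge4^q/(2\sqrt q)$. \hfill$\blacksquare$

\end{document}
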